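\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionH}{Assumption H}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\allowdisplaybreaks

\begin{document}

\title{Cumulants of integrated powers of a periodogram:\\ a short proof and two corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short derivation of the limiting mean, the limiting covariance and
cumulant bounds for weighted integrals of integer powers of a periodogram with
a taper of bounded variation. We assume either that the weights and the
spectral densities of all orders are bounded and continuous, or that the
process is Gaussian and suitable $L_p$ conditions hold. The covariance formula
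and the cumulant bound stated by Sakhno (2014) are false in general. We prove
corrected versions, which still imply asymptotic normality.
\end{abstract}

\section{Introduction}

Let $Y(t)$, $t\in\mathbb Z$, be a real, centred, strictly stationary sequence,
and put $\Lambda=(-\pi,\pi]$. We work in the setting of Sakhno \cite{S}.

\begin{assumption}\label{A1}
All moments of $Y(0)$ are finite, and for each $k\ge2$ there is a spectral
density $f_k\in L_1(\Lambda^{k-1})$ with
\[
\cum\bigl(Y(t_1),\dots,Y(t_{k-1}),Y(0)\bigr)
=\int_{\Lambda^{k-1}}f_k(\gamma)\,
e^{i(\gamma_1t_1+\dots+\gamma_{k-1}t_{k-1})}\,d\gamma .
\]
\end{assumption}

The sample $Y(-T),\dots,Y(T)$ is multiplied by a taper $h$ of the following kind.

\begin{assumptionH}
The function $h\ge0$ is even, has bounded variation, vanishes outside $[-1,1]$,
and satisfies $\int h^2>0$.
\end{assumptionH}

Set
\[
d_T(\lambda)=\sum_{|t|\le T}h(t/T)Y(t)e^{-i\lambda t},\qquad
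H_{k,T}(\lambda)=\sum_{|t|\le T}h^k(t/T)e^{-i\lambda t}.
\]
The periodogram and the functionals to be studied are
\[
I_T(\lambda)=\frac{d_T(\lambda)d_T(-\lambda)}{2\pi H_{2,T}(0)},\qquad
J_{k,T}(\varphi)=\int_\Lambda\varphi(\lambda)I_T^k(\lambda)\,d\lambda,
\qquad k=1,2,\dots
\]

Statistics built from powers of the periodogram were used for estimation by
Chiu \cite{Chiu} and for model checking by McElroy and Holan \cite{MH}.
Deo and Chen \cite{DC} treated the integrated squared periodogram of a Gaussian
series, and showed that it need not have the same asymptotic variance as the
corresponding sum over Fourier frequencies. The main theorem of \cite{S},
Theorem~1 there, covers all powers and tapered data. It asserts a limit for the
mean, an asymptotic formula for the covariance, and the bound $O(T^{1-r})$ for
cumulants of order $r$.

That theorem cannot be proved as printed, because its second and third
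assertions are false in general. Chen, Fang and Zhang \cite[Section~1.2]{CFZ}
observed that the covariance formula contradicts the known variance
\cite{Jed} for independent random signs. We show that the cumulant bound can
also fail, for every $r\ge5$; to our knowledge this has not been noted before.

Under the unchanged hypotheses of \cite{S}, we prove the assertion on the mean
as printed, the correct covariance formula, and the optimal general cumulant
bound. The last two reduce to the printed statements in the cases listed in
Section~\ref{results}. We also prove the Gaussian theorem of \cite{S}, with the
same correction of the covariance.

The argument in \cite{S} assembles kernels of Fej\'er type for each kind of
partition, and uses the H\"older--Young--Brascamp--Lieb inequality in the
Gaussian case. Here a single application of the arithmetic--geometric mean
inequality bounds the terms of all partitions and identifies their leading
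parts. What remains is to count cycles in a graph.

\section{Results and discussion}\label{results}

We write $f=f_2$ and allow complex weights, with
$\cov(X,X')=E(X-EX)\overline{(X'-EX')}$.

\begin{assumption}\label{A2}
Each $f_k$, $k\ge2$, is bounded and continuous on $\Lambda^{k-1}$.
\end{assumption}

\begin{assumption}\label{A3}
All weight functions are bounded and continuous on $\Lambda$.
\end{assumption}

The taper enters the limits through the positive constants
\[
\kappa_j=\int_{\mathbb R}
\left|\frac{\int h^2(t)e^{-iut}\,dt}{\int h^2(t)\,dt}\right|^{2j}du,
\qquad j\ge1 .
\]
Plancherel's identity gives $\kappa_1=2\pi\int h^4/(\int h^2)^2$, which is
denoted by $2\pi e(h)$ in \cite{S}. Define
\begin{align}
W_{k,l}(\varphi_1,\varphi_2)
={}&k!\,l!\sum_{j=1}^{\min(k,l)}\binom kj\binom lj\kappa_j
\int_\Lambda\varphi_1(\lambda)
\bigl[\overline{\varphi_2}(\lambda)+\overline{\varphi_2}(-\lambda)\bigr]
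f^{k+l}(\lambda)\,d\lambda\notag\\
&+kl\,k!\,l!\,\kappa_1\int_{\Lambda^2}\varphi_1(\alpha)\overline{\varphi_2}(\beta)
f^{k-1}(\alpha)f^{l-1}(\beta)f_4(\alpha,-\alpha,\beta)\,d\alpha\,d\beta .
\label{W}
\end{align}

\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A3} and H, the following hold as $T\to\infty$.
\begin{enumerate}
\item[\rm(1)] $EJ_{k,T}(\varphi)\to k!\int_\Lambda\varphi f^k\,d\lambda$.
\item[\rm(2)] $T\cov\bigl(J_{k,T}(\varphi_1),J_{l,T}(\varphi_2)\bigr)
\to W_{k,l}(\varphi_1,\varphi_2)$.
\item[\rm(3)] For all $r\ge1$ and $m_1,\dots,m_r\ge1$,
\[
\cum\bigl(J_{m_1,T}(\varphi_1),\dots,J_{m_r,T}(\varphi_r)\bigr)
=O\bigl(T^{-\min(r-1,\ \lfloor r/2\rfloor+1)}\bigr).
\]
This cumulant is $O(T^{1-r})$ if $r\le4$, or if $m_1=\dots=m_r=1$, or if all
spectral densities of odd order vanish.
\end{enumerate}
\end{theorem}

For Gaussian sequences, integrability can replace Assumptions \ref{A2} and \ref{A3}.

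\begin{theorem}\label{T2}
Let $Y$ be Gaussian, let Assumption H hold, and suppose that $f\in L_p(\Lambda)$
and that all weights lie in $L_q(\Lambda)$, where $1\le p,q\le\infty$.
\begin{enumerate}
\item[\rm(1)] If $\frac1q+\frac kp\le1$, then the conclusion of
Theorem~\ref{T1}(1) holds.
\item[\rm(2)] If $\frac1q+\frac{k+l}{2p}\le\frac12$, then the conclusion of
Theorem~\ref{T1}(2) holds, with $f_4=0$.
\item[\rm(3)] If $r\ge3$ and $\frac1q+\frac{m_1+\dots+m_r}{rp}\le\frac12$, then
\[
T^{r/2}\cum\bigl(J_{m_1,T}(\varphi_1),\dots,J_{m_r,T}(\varphi_r)\bigr)\to0 .
\]
\end{enumerate}
\end{theorem}

Joint asymptotic normality follows. We state it for real weights; complex ones
can be split into real and imaginary parts.

\begin{theorem}\label{T3}
Fix powers $k_1,\dots,k_m$ and real weights $\varphi_1,\dots,\varphi_m$. Assume
either the hypotheses of Theorem~\ref{T1}, or those of Theorem~\ref{T2} with
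$\frac1q+\frac1p\max_ik_i\le\frac12$. Then the vector
\[
\bigl\{T^{1/2}\bigl(J_{k_i,T}(\varphi_i)-EJ_{k_i,T}(\varphi_i)\bigr)\bigr\}_{i\le m}
\]
converges in distribution to a centred Gaussian vector with covariances
$W_{k_i,k_j}(\varphi_i,\varphi_j)$. Each mean may be replaced by its limit if
the two differ by $o(T^{-1/2})$.
\end{theorem}

Two examples show that the statements of \cite{S} must be changed. Both satisfy
all our assumptions, since an i.i.d.\ sequence has constant spectral densities.

\begin{proposition}\label{P}
Let $h=1$ on $[-1,1]$, and let the $Y(t)$ be i.i.d.
\begin{enumerate}
\item[\rm(a)] If $P(Y(0)=\pm1)=\frac12$, then $T\var J_{2,T}(1)\to2/(3\pi^2)$,
whereas the formula of \cite[Theorem~1(2)]{S} gives $0$.
\item[\rm(b)] If $P(Y(0)=2)=\frac15$ and $P(Y(0)=-\frac12)=\frac45$, then for
every $r\ge5$ and $m=\lfloor(r-1)/2\rfloor$, the joint cumulant of $J_{m,T}(1)$
and $r-1$ copies of $J_{1,T}(1)$ has exact order $T^{-\lfloor r/2\rfloor-1}$.
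In particular, it is not $O(T^{1-r})$.
\end{enumerate}
\end{proposition}

\begin{remark}
The covariance formula in \cite{S} is \eqref{W} without the terms $j\ge2$. It is
therefore correct exactly when $\min(k,l)=1$ or the first integral in \eqref{W}
vanishes. The missing terms come from pairings with $2j\ge4$ pairs joining the
two functionals, which are discarded in \cite{S} but contribute at order $1/T$.

For $h=1$ on $[-1,1]$ we have $\kappa_1=\pi$ and $\kappa_2=2\pi/3$, so \eqref{W}
agrees with Proposition~\ref{P}(a). For standard Gaussian white noise it gives
$W_{2,2}(1,1)=14/(3\pi^2)$ in place of $4/\pi^2$. Thus
\cite[Theorem~2(2)]{S} needs the same correction. For random signs, constant
weights and no tapering, \eqref{W} agrees with the covariance obtained in
\cite[Theorem~1.1]{CFZ}, where noninteger powers are also treated.
\end{remark}

\begin{remark}
Theorem~\ref{T2}(3) contains parts (3) and (4) of \cite[Theorem~2]{S}, and
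Theorem~\ref{T3} replaces Theorems 3--6 of that paper. Theorem~6 there has
$\min_ik_i$ where we have $\max_ik_i$. With the minimum, the proposed limit need
not be defined: take $(k_1,k_2)=(1,2)$, unit weights, $q=\infty$, $p=2$ and
$f\in L_2\setminus L_4$.
\end{remark}

\section{Proofs}

We use the formula of Leonov and Shiryaev \cite{LS}. Arrange random variables
$X_j$ with finite moments in a table with $r$ rows. Call a partition $\nu$ of
the cells \emph{indecomposable} if no nonempty proper set of rows is a union of
blocks. Then the joint cumulant of the $r$ row products equals
$\sum_\nu\prod_{B\in\nu}\cum(X_j,\,j\in B)$, the sum being over indecomposable
partitions.

Reading the order of a spectral integral from a rank, and its limit from an
average over the zero set of the kernel's arguments, is the method of Avram and
Brown \cite{AB} and of Avram, Leonenko and Sakhno \cite{ALS}. Lemma~\ref{L1}
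below is a tapered version of their Szeg\H{o}-type theorem. Its direct proof
uses the familiar device of averaging over bases, together with the majorant
\eqref{H}, which goes back to Dahlhaus \cite{D}. The rematching in
Lemma~\ref{L2} is the usual way of splicing closed trails in a graph. The
passage from a norm bound to a limit in Theorem~\ref{T2} follows the pattern of
Avram \cite{A}.

Identify $\Lambda$ with the circle, let $|x|$ be the distance from $x$ to $0$,
and put $\omega(x)=(1+T|x|)^{-1}$. Constants $C$ do not depend on $T$. The
trivial bound and summation by parts give $|H_{k,T}(x)|\le C\min(T,1/|x|)$.
Together with convergence of Riemann sums, this yields
\begin{equation}\label{H}
|H_{k,T}(x)|\le CT\omega(x),\qquad
T^{-1}H_{k,T}(u/T)\to\int h^k(t)e^{-iut}\,dt .
\end{equation}

Fix $m_1,\dots,m_r$ and put $M=\sum_im_i$. Form a table whose $i$th row has
$m_i$ cells labelled $\alpha_i$ and $m_i$ cells labelled $-\alpha_i$, and write
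$\lambda_j$ for the label of cell $j$. By Assumption~\ref{A1}, for any set $B$
of at least two cells,
\[
\cum\bigl(d_T(\lambda_j),\,j\in B\bigr)
=\int f_{|B|}(\gamma_B)\prod_{j\in B}H_{1,T}(\lambda_j-\gamma_j)\,d\gamma_B .
\]
Here $\gamma_B$ lists the variables $\gamma_j$, $j\in B$, except the last one,
which is determined by $\sum_{j\in B}\gamma_j=0$. Consequently
\begin{equation}\label{exp}
\cum\bigl(J_{m_1,T}(\varphi_1),\dots,J_{m_r,T}(\varphi_r)\bigr)=\sum_\nu S_\nu,
\qquad S_\nu=\int_VF(v)\Phi_T(v)\,dv .
\end{equation}
The sum is over indecomposable partitions without singletons, $V$ is the torus
with coordinates $v=(\alpha,(\gamma_B)_{B\in\nu})$, and
\[
F=\prod_{i=1}^r\varphi_i(\alpha_i)\prod_{B\in\nu}f_{|B|}(\gamma_B),\qquad
\Phi_T=\frac{\prod_{j=1}^{2M}H_{1,T}(x_j)}{(2\pi H_{2,T}(0))^M},\qquad
x_j=\lambda_j-\gamma_j .
\]

Let $\nu$ have $b$ blocks, and let $\rho$ be the rank of the linear forms
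$\ell_B(\alpha)=\sum_{j\in B}\lambda_j$, $B\in\nu$. The size of $S_\nu$ is
governed by the integer
\[
s=M-b+\rho=\sum_{B\in\nu}\Bigl(\frac{|B|}2-1\Bigr)+\rho .
\]
The common zeros of the $x_j$ form the closed subgroup
\[
N=\{v\in V:\ \gamma_j=\lambda_j\text{ for all }j,\ \
\ell_B(\alpha)=0\text{ for all }B\},
\]
which has dimension $r-\rho$. Put $F_N(v)=\int_NF(v+z)\,dz$, where $dz$ is the
Haar probability measure of $N$. Since $\Phi_T$ is $N$-invariant,
$S_\nu=\int_VF_N\Phi_T$. Integrating out the $\gamma_B$ by the convolution
theorem gives
\begin{equation}\label{mass}
\int_V\Phi_T=\frac{(2\pi)^{M-b}}{H_{2,T}(0)^M}
\int_{\Lambda^r}\prod_{B\in\nu}H_{|B|,T}\bigl(\ell_B(\alpha)\bigr)\,d\alpha .
\end{equation}

\begin{lemma}\label{L1}
We have $\int_V|\Phi_T|=O(T^{-s})$. If $F$ is bounded and $F_N$ is continuous at
$0$, then $S_\nu=F_N(0)\int_V\Phi_T+o(T^{-s})$.
\end{lemma}

\begin{proof}
The integer linear forms $x_j$ have rank
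\[
D=\dim V-\dim N=(r+2M-b)-(r-\rho)=M+s .
\]
Their sum is zero, so for each $i\le2M$ we can choose a basis
$\{x_j:j\in A_i\}$ of their span with $i\notin A_i$. Write
$\omega_j=\omega(x_j)\le1$ and $\varepsilon=1/(2M)$. Each index lies in at most
$2M-1$ of the sets $A_i$, and $(2M-1)\varepsilon(1+\varepsilon)=1-\varepsilon^2$.
Hence, by the arithmetic--geometric mean inequality,
\[
\prod_{j=1}^{2M}\omega_j^{1-\varepsilon^2}
\le\prod_{i=1}^{2M}\Bigl(\prod_{j\in A_i}\omega_j^{1+\varepsilon}\Bigr)^{\varepsilon}
\le\varepsilon\sum_{i=1}^{2M}\prod_{j\in A_i}\omega_j^{1+\varepsilon}.
\]
Each map $(x_j)_{j\in A_i}:V\to\Lambda^D$ is a surjective homomorphism of tori,
so it preserves Haar probability measure. Since
$\int_\Lambda\omega^{1+\varepsilon}\le C/T$, the right-hand side has integral
$O(T^{-D})$.

By \eqref{H}, $|\Phi_T|\le CT^M\prod_j\omega_j$, and the first claim follows.
Outside any open neighbourhood of $N$ we have $\max_j|x_j|\ge\delta$ for some
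$\delta>0$. There the unused factor $\prod_j\omega_j^{\varepsilon^2}$ is at most
$(T\delta)^{-\varepsilon^2}$, so that region contributes $o(T^{-s})$ to
$\int|\Phi_T|$. Finally, $F_N$ is $N$-invariant and continuous at $0$, so it is
uniformly close to $F_N(0)$ on a small neighbourhood of $N$. This proves the
second claim.
\end{proof}

\begin{lemma}\label{L2}
We have $s\ge\min(r-1,\lfloor r/2\rfloor+1)$. If all blocks have even size, or
if all $m_i=1$, then $s\ge r-1$.
\end{lemma}

\begin{proof}
In each row, match the cells labelled $\alpha_i$ with those labelled
$-\alpha_i$. Regard each matched pair as an arc from the block of its first cell
to the block of its second. This gives a multigraph, possibly with loops, with
$b$ vertices and $M$ arcs, in which the vertex $B$ has degree $|B|$. Choose the
matchings so that the number $c$ of connected components is minimal.

Given $\alpha\in\mathbb R^r$, send the flow $\alpha_i$ along each arc of row $i$.
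The net outflow at $B$ is $\ell_B(\alpha)$. Thus the common kernel of the
$\ell_B$ embeds in the cycle space of the graph, whose dimension is $M-b+c$.
Therefore $r-\rho\le M-b+c$, that is,
\[
s\ge r-c .
\]
If $c=1$, we are done.

Suppose that $c\ge2$. By indecomposability, each component contains an arc whose
row also has an arc in another component. In particular, some $m_i\ge2$. Such
an arc is a bridge, since otherwise exchanging the heads of the two arcs would
merge the two components. Each side of a bridge has odd degree sum, so every
component contains at least two blocks of odd size.

An odd block has $|B|/2-1\ge\frac12$, and it has $\ell_B\ne0$ because the
coefficients of $\ell_B$ have odd sum. Hence $s\ge c+1$. Adding the two lower
bounds gives $2s\ge r+1$, or $s\ge\lfloor r/2\rfloor+1$. We have also seen that
$c\ge2$ requires an odd block and some $m_i\ge2$, which proves the second claim.
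\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Lemma~\ref{L1} gives $S_\nu=O(T^{-s})$. Statement (3) now follows from
\eqref{exp} and Lemma~\ref{L2}, because $S_\nu=0$ if $\nu$ has a block $B$ with
$f_{|B|}=0$.

For (1) and (2), we list the partitions with $s=r-1$; all others are negligible.
In each case below, $F$ is continuous at every point of $N$ where no $\alpha_i$
equals $\pi$, and this is almost every point of $N$. By dominated convergence
$F_N$ is continuous at $0$, so Lemma~\ref{L1} applies. We use that $f$ is even.

\emph{The mean.} Let $r=1$ and $m_1=k$. Then $s=0$ means that every block is a
pair $\{\alpha_1,-\alpha_1\}$. There are $k!$ such partitions. For each of them
$\int\Phi_T=2\pi$ by \eqref{mass}, and $F_N(0)=(2\pi)^{-1}\int\varphi f^k$.
This proves (1).

\emph{The covariance.} Take $r=2$, powers $k,l$, weights
$\varphi_1,\overline{\varphi_2}$, and write $(\alpha_1,\alpha_2)=(\alpha,\beta)$.
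Call the pairs $\{\alpha,-\alpha\}$ and $\{\beta,-\beta\}$ \emph{neutral}. There
are two ways to have $s=(M-b)+\rho=1$.

First, let $\rho=0$ and $M-b=1$. No block is odd, so one block has size four and
the others are neutral pairs. By indecomposability, the large block is
$\{\alpha,-\alpha,\beta,-\beta\}$. There are $k^2l^2(k-1)!\,(l-1)!=kl\,k!\,l!$
such partitions. For each of them, \eqref{mass} and \eqref{H} give
\[
T\int\Phi_T=(2\pi)^3\,\frac{TH_{4,T}(0)}{H_{2,T}(0)^2}\to(2\pi)^2\kappa_1,
\]
and $(2\pi)^2F_N(0)$ is the double integral in \eqref{W}. This gives the second
line of \eqref{W}.

Second, let $\rho=1$ and $M=b$. All blocks are pairs, and one of them joins the
two rows. Hence all nonzero $\ell_B$ are proportional to $\alpha-\eta\beta$ for
one sign $\eta=\pm1$. Each row has equally many labels of each sign, so for some
$1\le j\le\min(k,l)$ there are $j$ pairs $\{\alpha,-\eta\beta\}$ and $j$ pairs
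$\{-\alpha,\eta\beta\}$, the rest being neutral. For given $\eta$ and $j$, the
number of these partitions is
\[
\binom kj^2\binom lj^2(j!)^2(k-j)!\,(l-j)!=k!\,l!\binom kj\binom lj .
\]
By \eqref{mass}, \eqref{H} and dominated convergence, with majorant
$C(1+|u|)^{-2}$,
\[
T\int\Phi_T=2\pi\int_{-\pi T}^{\pi T}
\left|\frac{H_{2,T}(u/T)}{H_{2,T}(0)}\right|^{2j}du\to2\pi\kappa_j .
\]
Now $N$ is the circle on which $\beta=\eta\alpha$, so
\[
2\pi F_N(0)=\int_\Lambda\varphi_1(\lambda)\overline{\varphi_2}(\eta\lambda)
f^{k+l}(\lambda)\,d\lambda .
\]
Summing over $\eta$ and $j$ gives the first line of \eqref{W}, and (2) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Only partitions into pairs contribute to \eqref{exp}. Thus $s=\rho$, and
$F(v)=\prod_ag_a(v_a)$, where the $r+M$ functions $g_a$ are the $r$ weights and
$M$ copies of $f$. By indecomposability, on $N$ each coordinate $v_a$ equals
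$\eta_a\alpha_1$ for a fixed sign $\eta_a$. So either $\rho=r$, or $\rho=r-1$ and
\begin{equation}\label{circle}
F_N(v)=\frac1{2\pi}\int_\Lambda\prod_ag_a(v_a+\eta_at)\,dt .
\end{equation}
If the $g_a$ are bounded, then \eqref{circle} is continuous, because translation
is continuous in $L_1$. The preceding proof then gives (1) and (2), and the bound
$S_\nu=O(T^{1-r})$ gives (3).

To remove boundedness, we show that for any $g_a\in L_{p_a}$ with
$\sigma=\sum_a1/p_a\ge1$,
\begin{equation}\label{norm}
|S_\nu|\le CT^{\sigma-r}\prod_a\|g_a\|_{p_a}.
\end{equation}
In each coordinate, $\Phi_T$ is a trigonometric polynomial of degree at most
$2MT$. Let $U$ be the de la Vall\'ee Poussin kernel that reproduces polynomials
of this degree; it satisfies $\|U\|_1\le3$ and $\|U\|_\infty\le CT$. Replacing
each $g_a$ by $U*g_a$ leaves $S_\nu$ unchanged, and Young's inequality gives
\[
\|U*g_a\|_u\le CT^{1/p_a-1/u}\|g_a\|_{p_a},\qquad p_a\le u\le\infty .
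\]
If $\rho=r$, take $u=\infty$. After the replacement,
$\sup|F|\le CT^\sigma\prod_a\|g_a\|_{p_a}$. If $\rho=r-1$, take $u=\sigma p_a$
and apply H\"older's inequality to \eqref{circle}, obtaining
$\sup|F_N|\le CT^{\sigma-1}\prod_a\|g_a\|_{p_a}$. In both cases \eqref{norm}
follows from $\int|\Phi_T|=O(T^{-\rho})$.

By decreasing $p$ and $q$, we may assume equality in the hypotheses. Then
$\sigma=r/q+M/p$ equals $1$ in (1) and (2), and $r/2$ in (3), so the required
normalization is always $T^{r-\sigma}$. Replace $f$ and the weights by their
truncations $g\,\mathbf 1_{\{|g|\le A\}}$. These converge in the respective
norms as $A\to\infty$; for an infinite exponent, truncation eventually changes
nothing. By \eqref{norm} and multilinearity, the resulting change in
$T^{r-\sigma}S_\nu$ tends to zero uniformly in $T$. The limiting integrals in (1)
and (2) also converge as $A\to\infty$, by H\"older's inequality. The theorem
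therefore follows from the bounded case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
The vector is centred, and its covariances converge by part (2) of
Theorem~\ref{T1} or~\ref{T2}. Its cumulants of order $r\ge3$ tend to zero by
part (3), since $\min(r-1,\lfloor r/2\rfloor+1)>r/2$ and every average of the
$k_i$ is at most $\max_ik_i$. Thus all moments converge to those of the stated
Gaussian law, which is determined by its moments. The last assertion is immediate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P}]
We compute directly, without using Theorem~\ref{T1}. With $n=2T+1$,
\begin{equation}\label{poly}
J_{m,T}(1)=\frac1{(2\pi)^{m-1}n^m}
\sum_{\substack{|t_1|,\dots,|t_{2m}|\le T\\
t_1+\dots+t_m=t_{m+1}+\dots+t_{2m}}}Y(t_1)\cdots Y(t_{2m}).
\end{equation}
For $m\ge2$, the number of terms has exact order $n^{2m-1}$, and only
$O(n^{2m-2})$ of them have a repeated index.

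(a) For $m=2$ there are $\frac23n^3+O(n^2)$ terms. Expand the sum in the
orthonormal products $\prod_{t\in A}Y(t)$. Apart from a constant, it consists of
$n^3/12+O(n^2)$ products with $|A|=4$ and coefficient $8$, and $O(n^2)$ products
with $|A|=2$ and coefficient at most $4$. Its variance is therefore
$\frac{16}3n^3+O(n^2)$, in agreement with \cite{Jed}. This gives the limit
$2/(3\pi^2)$. On the other hand, $f=(2\pi)^{-1}$ and $f_4=-2(2\pi)^{-3}$, so the
term $j=1$ of \eqref{W} cancels the $f_4$ term, as noted in \cite{CFZ}.

(b) Here $J_{1,T}(1)=Q/n$ with $Q=\sum_{|t|\le T}Y(t)^2$, and $Y(t)^2=1+aY(t)$
with $a=\frac32=EY(t)^3$. For bounded $X$, the joint cumulant of $X$ and $r-1$
copies of $Q$ is the derivative of order $r-1$ at $\theta=0$ of
\[
E_\theta X=E(Xe^{\theta Q})/Ee^{\theta Q}.
\]
Under $E_\theta$, the observations are i.i.d.\ with mean
$\mu(\theta)=a\theta+\frac12a^3\theta^2+O(\theta^3)$. A monomial in \eqref{poly}
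with distinct indices therefore has expectation
\[
\mu(\theta)^{2m}=a^{2m}\theta^{2m}+ma^{2m+2}\theta^{2m+1}+O(\theta^{2m+2}).
\]
Since $r-1$ is $2m$ or $2m+1$, each such monomial contributes the same positive
constant to the cumulant. Each remaining monomial contributes $O(1)$. The
cumulant in question thus has exact order $n^{-m}n^{1-r}n^{2m-1}=n^{m-r}$, and
$r-m=\lfloor r/2\rfloor+1$.
\end{proof}

\end{document}
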